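\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\centering\bfseries}{\thesection.}{0.4em}{}
\titleformat{\subsection}{\centering\itshape}{\Alph{subsection}.}{0.4em}{}
\renewcommand{\abstractname}{}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{When Must the Replication Rate Fall Short of Its Target?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\itshape
Vu (2022) states that when replications are sized to detect the original estimate with intended power of at least $0.8314$, the expected replication rate is strictly below intended power. I give a short proof that pairs each overestimate with the underestimate of the same size. It uses one first derivative and the symmetry of the estimation error. The same proof lowers the threshold to about $0.7705$, which covers the customary target of $80\%$. No lower threshold is possible.
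\end{abstract}

Replication projects often choose their sample sizes as though the original estimates were the true effects. Two prominent projects that did so aimed at an average power of 92\%. They replicated 61\% of findings in experimental economics (Camerer et al.\ 2016) and 36\% in psychology (Open Science Collaboration 2015). The main theorem of Vu (2022, Proposition 3) says that some shortfall is built into this design. Whatever the distribution of true effects and standard errors, the expected replication rate is below any target of at least $0.8314$.

The difficulty in proving this is that replication power is neither concave nor monotone in the original estimate, whose distribution is also truncated and reweighted by selection. Vu finds an interval on which power is concave and separates two cases by its length. He controls the tails with a two-case lemma and a numerical bound. He then applies Jensen's inequality inside the interval, with three more cases for the position of the significance cutoff.

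In this article, I replace those steps with one comparison. Take two estimates at equal distances above and below the true effect. They are equally likely to occur, and the upper one is at least as likely to be selected. It is therefore enough to show that the upper one loses power, and loses more than the lower one gains. Lemma 1 does this in a few lines, and the theorem follows by averaging over pairs. No concavity or tail bound is needed, and the position of the cutoff plays no role.

The shorter argument also gives more. It needs no smoothness of the publication rule, and it yields the exact range of targets for which the theorem holds. It also closes a gap in the 2022 proof, where the constant $0.8314$ rests on a miscalculated second derivative (Appendix A).

This article belongs to the literature on power calculations based on estimated effects. Simonsohn (2013), Anderson and Maxwell (2017), and Albers and Lakens (2018) show that such calculations can produce underpowered studies. Almudevar and Almudevar (2026) evaluate the shortfall numerically, and Liu and Yamamoto (2026) study the bias of plug-in power estimates. The closest work is Vu (2022), which extends the model of Andrews and Kasy (2019). The setting and the original forms of Propositions 1--3 below are his, and I keep his numbering. A revised version appeared as Vu (2024). I have not examined the proof printed there, so my comparisons concern the 2022 text. Reflection about the mean is a standard device, and Vu uses it to compare tail probabilities and conditional means. What is added here is the inequality that allows it to be applied to replication power itself.

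\section{A Simple Example}

Take the parameters of Vu's example: a true effect of $2.5$, a standard error of $1$, and intended power of 90\%. Suppose every significant estimate is published and replicated. Table 1 lists three pairs of estimates, each centered on $2.5$.

\begin{table}[ht]
\centering\small
\caption{\textsc{Replication Probabilities for Mirror-Image Estimates}}
\smallskip
\begin{tabular}{ccccc}
\hline\hline
Pair of estimates & Lower & Upper & Significant & Mean over significant\\
\hline
$(2,\ 3)$ & 0.98 & 0.77 & both & 0.88\\
$(1.5,\ 3.5)$ & 1.00 & 0.64 & upper only & 0.64\\
$(-2,\ 7)$ & 0.00 & 0.21 & both & 0.11\\
\hline\hline
\end{tabular}
\end{table}

In the first row, the underestimate gains 8 points of power and the overestimate loses 13. In the second, the underestimate is insignificant, so only the loss is counted. In the third, the underestimate has the wrong sign, and both estimates lose power. These are the three mechanisms Vu identifies: non-linearity, selection on significance, and sign errors. In every row, the pair misses the target on its own. The general proof shows that this is true of every pair that is counted at all.

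\section{The General Case}

\subsection{Model of Publication and Replication}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $c=1.96$. A study is generated as follows.
\begin{enumerate}
\item \textbf{Parameters.} The true effect and standard error $(\Theta,\Sigma)$ have an arbitrary joint distribution on $(0,\infty)^2$. As in Vu (2022), true effects are normalized to be positive.
\item \textbf{Estimation.} The original estimate satisfies $X\mid\Theta,\Sigma\sim N(\Theta,\Sigma^2)$.
\item \textbf{Selection.} The study is published with probability $p(X/\Sigma)$. If published, it is chosen for replication with probability $r(X/\Sigma)$.
\item \textbf{Replication.} The replicator chooses a standard error $\sigma_r$ as a function of $(X,\Sigma)$. Given the preceding stages, the new estimate is $X_r\sim N(\Theta,\sigma_r^2)$.
\end{enumerate}

Call a study \emph{included} if it is published, chosen for replication, and significant. Given its $t$-ratio, the probability of inclusion is
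\[
w(t)=p(t)\,r(t)\,\mathbf 1\{|t|\ge c\}.
\]
My only assumption on selection is that
\begin{equation}\label{eq:mono}
w\not\equiv0,\qquad\text{and}\qquad w(s)\le w(t)\ \text{ whenever }|s|\le|t|.
\end{equation}
Vu's assumptions imply \eqref{eq:mono}. On the region $|t|\ge c$, he takes $r$ to be a positive constant, and $p$ to be non-zero, symmetric, differentiable, and weakly increasing in $|t|$.

\subsection{The Replication Rate and Selection}

\begin{definition}[Replication probability]
A replication succeeds if it is significant with the sign of the original estimate. For an original estimate $x\ne0$ and true effect $\theta$, this has probability
\[
RP=\mathbb P\big(\operatorname{sign}(x)X_r\ge c\,\sigma_r\big)=\Phi\big(\operatorname{sign}(x)\,\theta/\sigma_r-c\big).
\]
\end{definition}

\begin{definition}[Expected replication rate]
The expected replication rate is
\begin{equation}\label{eq:rate}
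\rho=\E[RP\mid\text{included}]=\frac{\E[RP\cdot w(X/\Sigma)]}{\E[w(X/\Sigma)]}.
\end{equation}
\end{definition}

The expectations in the ratio run over all studies, published or not. The denominator is positive because \eqref{eq:mono} makes $w(t)>0$ for all large $t$.

\begin{proposition}[Invariance to the publication of null results]
The rate $\rho$ depends on $p$ only through its values on $|t|\ge c$.
\end{proposition}

\begin{proof}
The function $p$ enters \eqref{eq:rate} only through $w$, which vanishes on $(-c,c)$.
\end{proof}

\subsection{The Common Power Rule and the Replication Shortfall}

\begin{definition}[Common power rule]
For intended power $1-\beta\in(\Phi(-c),1)$, let $z=\Phi^{-1}(1-\beta)$ and $h=c+z>0$. The common power rule is $\sigma_r=|x|/h$.
\end{definition}

Under this rule, $RP=\Phi(h\theta/x-c)$ for either sign of $x$. Write $x=\theta(1+u)$, so that $u$ is the relative estimation error. The difference between actual and intended power is then
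\[
g(u)=\Phi\Big(\frac{h}{1+u}-c\Big)-\Phi(h-c),\qquad u\neq-1.
\]

\begin{lemma}[Losses exceed gains]
Suppose $hz\ge2$. For every $u>0$ with $u\ne1$,
\[
g(u)<0\qquad\text{and}\qquad g(u)+g(-u)<0.
\]
\end{lemma}

\begin{proof}
We have $g(u)<0$ because $h/(1+u)<h$. If $u>1$, then $h/(1-u)<0<h$, so $g(-u)<0$ as well.

For $0<u<1$, put $a=1/(1+u)$ and $b=1/(1-u)$. The sum $g(u)+g(-u)$ vanishes at $u=0$, so it suffices to show that its derivative,
\[
hb^2\phi(hb-c)-ha^2\phi(ha-c),
\]
is negative. Note that
\[
\log\frac ba=\int_0^u\frac{2\,ds}{1-s^2}<\frac{2u}{1-u^2}=b-a
\qquad\text{and}\qquad
\frac{a+b}{2}=\frac1{1-u^2}>1.
\]
Since $h-c=z$, these give
\[
\log\frac{b^2\phi(hb-c)}{a^2\phi(ha-c)}
=2\log\frac ba-h(b-a)\Big(h\,\frac{a+b}{2}-c\Big)
<(2-hz)(b-a)\le0. \qedhere
\]
\end{proof}

Because $h>0$, the condition $hz=z(z+c)\ge2$ is equivalent to $1-\beta\ge\pi^*$, where
\[
\pi^*=\Phi\bigg(\frac{\sqrt{c^2+8}-c}{2}\bigg)\approx\Phi(0.7406)\approx0.7705 .
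\]

Pairing estimates gives both of Vu's remaining propositions. The first is not needed for the main theorem and is proved in Appendix B.

\begin{proposition}[Regression to the mean]
Whenever the means exist,
\[
\E[X\mid\Theta=\theta,\text{ included}]>\theta=\E[X_r\mid\Theta=\theta,\text{ included}].
\]
\end{proposition}

\begin{proposition}[Main theorem]
Under the common power rule with intended power $1-\beta\ge\pi^*$, and in particular with $1-\beta\ge0.8314$,
\[
\rho<1-\beta .
\]
\end{proposition}

\begin{proof}
Let $U=X/\Theta-1$. By \eqref{eq:rate}, we must show that $\E[g(U)\,w(X/\Sigma)]<0$. The integrand is bounded, so it suffices to show this conditional on each value $(\theta,\sigma)$ of $(\Theta,\Sigma)$. The conditional density $f$ of $U$ is even and positive. With $W(u)=w\big(\theta(1+u)/\sigma\big)$, the conditional expectation is therefore
\[
\int_0^\infty\big[g(u)W(u)+g(-u)W(-u)\big]f(u)\,du .
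\]
For $u>0$ we have $|1-u|\le1+u$, so $W(-u)\le W(u)$ by \eqref{eq:mono}. For $u\neq1$, rewrite the bracket and apply Lemma 1:
\[
\underbrace{g(u)}_{<0}\;\underbrace{\big[W(u)-W(-u)\big]}_{\ge0}
\;+\;\underbrace{\big[g(u)+g(-u)\big]}_{<0}\;\underbrace{W(-u)}_{\ge0}\;\le\;0 .
\]
The two non-negative factors sum to $W(u)$, which is positive for all large $u$. The inequality is strict for those $u$, so the integral is negative.
\end{proof}

Two features of the proof deserve comment. First, it uses nothing about $w$ beyond \eqref{eq:mono}. Taking $w\equiv1$ shows that the shortfall persists when every study is counted, significant or not, which is Lemma 4 of Vu (2022). Second, the original estimate need not be normal. Any positive density symmetric about the true effect will do.

The restriction on intended power cannot be relaxed.

\begin{proposition}[The threshold is sharp]
If $\Phi(-c)<1-\beta<\pi^*$, there is a distribution of $(\Theta,\Sigma)$ for which the common power rule gives $\rho>1-\beta$, with $p\equiv r\equiv1$.
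\end{proposition}

Below the threshold, power is convex in the original estimate near the true effect. Very precise original studies are almost always significant, so this convexity determines the sign of the gap. Appendix B has the details.

\section{Conclusion}

The shortfall under the common power rule is already present within each pair of mirror-image estimates. The overestimate costs more power than the underestimate returns, and selection can only move weight toward the overestimate. This proves Vu's theorem for every target of at least $\pi^*\approx0.7705$. These are exactly the targets that are missed in expectation in every literature the model allows.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Albers, C., and D. Lakens. 2018. ``When Power Analyses Based on Pilot Data Are Biased: Inaccurate Effect Size Estimators and Follow-Up Bias.'' \emph{Journal of Experimental Social Psychology} 74: 187--195.

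Almudevar, A., and J. Almudevar. 2026. ``Reproducibility and Statistical Methodology.'' arXiv:2602.15697.

Anderson, S. F., and S. E. Maxwell. 2017. ``Addressing the `Replication Crisis': Using Original Studies to Design Replication Studies with Appropriate Statistical Power.'' \emph{Multivariate Behavioral Research} 52(3): 305--324.

Andrews, I., and M. Kasy. 2019. ``Identification of and Correction for Publication Bias.'' \emph{American Economic Review} 109(8): 2766--2794.

Camerer, C. F., A. Dreber, et al. 2016. ``Evaluating Replicability of Laboratory Experiments in Economics.'' \emph{Science} 351(6280): 1433--1436.

Liu, S., and T. Yamamoto. 2026. ``How Much Should You Trust Your Power Analysis? The Pitfalls of Ignoring Sampling Uncertainty.'' arXiv:2612.47730.

Open Science Collaboration. 2015. ``Estimating the Reproducibility of Psychological Science.'' \emph{Science} 349(6251): aac4716.

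Simonsohn, U. 2013. ``The Folly of Powering Replications Based on Observed Effect Size.'' \emph{Data Colada}, post 4.

Vu, P. 2022. ``Can the Replication Rate Tell Us About Publication Bias?'' arXiv:2206.15023.

Vu, P. 2024. ``Why Are Replication Rates So Low?'' \emph{Journal of Econometrics} 245: 105868.
\par}

\section*{Appendix}

Nothing in this appendix is used in the proof of Proposition 3.

\section*{A. Curvature of the Replication Probability}

For $u>-1$ and $a=1/(1+u)$, differentiating $g'(u)=-ha^2\phi(ha-c)$ gives
\begin{equation}\label{eq:second}
g''(u)=ha^3\phi(ha-c)\,\big[2-ha(ha-c)\big].
\end{equation}
Thus $g''(u)<0$ exactly when the replication probability $\Phi(ha-c)$ exceeds $\pi^*$.

The corresponding formula in the proof of Lemma 2.3 of Vu (2022) has $1$ in place of the $2$ in the bracket. This puts the end of the concave region at replication probability $0.6628$ instead of $\pi^*$. His tail bound requires intended power to be at least the average of that probability and one, which is the source of $0.8314=(1+0.6628)/2$. With \eqref{eq:second}, the same step requires $1-\beta\ge(1+\pi^*)/2\approx0.8853$. Proposition 3 shows that his theorem is nevertheless true as stated.

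\section*{B. Proofs of the Remaining Propositions}

\noindent\textbf{Proof of Proposition 2.}
The equality holds because $X_r$ has mean $\Theta$ given the earlier stages. For the inequality, fix $(\theta,\sigma)$ and take $U$, $W$, and $f$ as in the proof of Proposition 3. Then
\[
\E\big[(X-\theta)\,w(X/\sigma)\mid\theta,\sigma\big]=\theta\int_0^\infty u\,\big[W(u)-W(-u)\big]f(u)\,du ,
\]
and the integrand is non-negative. Let $t_0=\inf\{t\ge0:w(t)>0\}$, which lies in $[c,\infty)$, and let $k=t_0\sigma/\theta$. On the non-empty interval $|1-k|<u<1+k$ we have $|1-u|<k<1+u$, so $W(-u)=0<W(u)$. The integral is therefore positive. Averaging over $\Sigma$ given $\Theta=\theta$ and dividing by the conditional probability of inclusion gives the result. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition 4.}
Here $hz<2$, so \eqref{eq:second} gives $g''(0)=h\phi(z)(2-hz)>0$. Let $\Theta$ be uniform on $(1,2)$ and let $\Sigma=\varepsilon\Theta$, where $0<\varepsilon<1/(2c)$. Then $U=X/\Theta-1=\varepsilon Z$ with $Z$ standard normal.

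The function $g$ is bounded, is smooth near zero, and vanishes at zero. Hence there is a constant $C$ such that
\[
\big|g(u)-g'(0)u-\tfrac12g''(0)u^2\big|\le C|u|^3\qquad\text{for all }u\ne-1 .
\]
It follows that $\E[g(U)]=\tfrac12g''(0)\varepsilon^2+O(\varepsilon^3)$ as $\varepsilon\to0$. A study is excluded only if $|1+\varepsilon Z|<c\varepsilon$. This forces $|Z|>1/(2\varepsilon)$, which has probability $O(\varepsilon^3)$ by Markov's inequality for $|Z|^3$. Since $|g|\le1$,
\[
\E[g(U)\,w(X/\Sigma)]=\tfrac12g''(0)\,\varepsilon^2+O(\varepsilon^3).
\]
This is positive for small $\varepsilon$, so $\rho>1-\beta$ by \eqref{eq:rate}. \hfill$\square$

\end{document}
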